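# Universal Bayesian Measures from Linear Redundancy

Claude

*Autonomous unpublished manuscript*

***Abstract*—A measure $\nu$ is universal for a class of sources if the redundancy $\log(d\mu^n/d\nu^n)$ is $o(n)$ almost surely for each member $\mu$. On general alphabets, such measures are known for stationary ergodic sources whose divergence rate from a fixed finite product measure is finite. We replace this sufficient condition by a necessary and sufficient one: some sequence of probability measures, of any form, keeps the redundancy $O(n)$ almost surely. The result holds for stationary sources whose memory can be cut at linear cost. These include the sources of the earlier theorems, all Markov chains of finite order, and all regenerative sources. Neither ergodicity nor a finite expected redundancy is needed. We also prove that the result fails if either linear bound is replaced by any superlinear one, and we give a class that has a universal measure although no product or Markov reference measure covers it.**

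## I. Introduction

Suppose that we observe a time series $x^n$ whose entries may be real numbers, words, or both, and that we must choose among several models for it, say Markov chains of different orders. A model is a class of sources $\mu$, so it does not determine the likelihood of the data. The minimum description length (MDL) [7] and Bayesian criteria therefore represent the class by a single measure $\nu$. This measure is called *universal* if

$$\frac1n\log\frac{d\mu^n}{d\nu^n}(x^n)\to0 \tag{1}$$

with probability one for every $\mu$ in the class. We ask which classes have such a measure.

Over a finite alphabet, the class of all stationary ergodic sources has one. Over a countably infinite alphabet, even the i.i.d. sources have no universal code [4], and Kieffer [6] determined the classes of finite entropy that have one in the sense of expected length. For real-valued data, Boris Ryabko [8] obtained (1) by mixing histograms. Suzuki [10] extended this to densities with respect to a $\sigma$-finite measure $\lambda$, assuming that the quantized divergence rates converge. Dębowski [2] removed that assumption for finite $\lambda$. His theorem, the strongest that we know, requires a finite divergence rate from the product measure $\lambda^n$.

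In this paper, we show that it suffices to have probability measures $\eta^n$ such that

$$\limsup_{n\to\infty}\frac1n\log\frac{d\mu^n}{d\eta^n}(x^n)<\infty \tag{2}$$

with probability one. They need not be product, Markov, stationary, or consistent in $n$, and the bound may depend on $\mu$ and on the data. Since (1) implies (2) with $\eta=\nu$, the condition is also necessary. We make one assumption on the memory of the source. It holds automatically under the hypotheses of [2], [8], [10], and we prove that it cannot be dropped.

Two ingredients are borrowed. Weighting histograms is Ryabko's idea [8]. Covering an orbit greedily by good blocks comes from the proofs of the subadditive ergodic theorem by Katznelson and Weiss [5] and Steele [9]. Our contribution is to restart $\eta$ at selected times, from which (2) holds with a common constant. The loss on blocks that the histograms describe badly is then bounded by a return time, which is integrable even when the loss per symbol is not.

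The gain is strict. For example, take the stationary ergodic sources of positive integers such that $H(X_1)<\infty$ and the *distinct* values among $X_1,\dots,X_n$ have $O(n)$ digits in total. This class has a universal measure. It violates Kieffer's condition, and no choice of $\lambda$ brings it within [2] or [10].

Section II fixes notation and recalls the earlier results. Section III introduces the assumption on memory. Section IV gives the construction, the main theorem, and its sharpness. Section V treats particular models, and Section VI concludes. The longer proofs are in the appendices.

## II. Universal Measures

### A. Sources and Redundancy

Let $A$ be a standard Borel space. Fix finite partitions $A_1,A_2,\dots$ of $A$, each refining the previous one, that generate the Borel sets. Logarithms are natural, and $w_j:=1/(j(j+1))$ for $j\ge1$.

A *source* is a probability measure $\mu$ on $A^{\mathbb N}$, and $\mu^n$ is the law of its first $n$ symbols. We realize a stationary source as $X_i=X_0\circ T^i$, $i\in\mathbb Z$, where $T$ is an invertible measure preserving map of a probability space $(\Omega,P)$. We write $X_i^j:=(X_i,\dots,X_j)$.

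A *reference* $\eta$ is any sequence of probability measures $\eta^n$ on $A^n$. Nothing is gained by allowing total mass below one, since the missing mass can be added.

For probability measures $\alpha,\beta$, let $d\alpha/d\beta$ be the ratio of their densities with respect to a common dominating measure. It lies in $(0,\infty]$ $\alpha$-almost everywhere, and is the Radon-Nikodym derivative when $\alpha\ll\beta$. With $\mu$ understood, put

$$L_n(\eta):=\log\frac{d\mu^n}{d\eta^n}(X_1^n),\qquad R(\eta):=\limsup_{n\to\infty}\frac{L_n(\eta)}n .$$

The following facts are standard.

*Lemma 1:* Let $X\sim\alpha$ and $c>0$.

1) $P\big(\log\frac{d\alpha}{d\beta}(X)<-c\big)\le e^{-c}$.
2) If $\alpha',\beta'$ are the images of $\alpha,\beta$ under a measurable map $g$, then $P\big(\log\frac{d\alpha'}{d\beta'}(g(X))>\log\frac{d\alpha}{d\beta}(X)+c\big)\le e^{-c}$.
3) Let $\eta$ be a source. Almost surely, $L_n(\eta)\le L_j(\eta)+2\log n$ for all large $n$ and all $j\ge n$. Almost surely on $\{R(\eta)<\infty\}$, every $L_n(\eta)$ is finite.

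*Proof:* Let $Z,Z'$ be the reciprocals of the ratios for $(\alpha,\beta)$ and $(\alpha',\beta')$. Since $\mathbb E[Z;X\in U]\le\beta(U)$ for all $U$, we have $\mathbb EZ\le1$ and $\mathbb E[Z|g(X)]\le Z'$. Markov's inequality gives 1) and 2). It follows also that $Z_n:=e^{-L_n(\eta)}$ is a nonnegative supermartingale. So it stays at zero once it gets there, and $P(\sup_{j\ge n}Z_j>n^2Z_n)\le n^{-2}$. The Borel-Cantelli lemma gives 3). □

By 1), almost surely $L_n(\eta)\ge-2\log n$ for all large $n$. Hence (1) is equivalent to $R(\nu)\le0$.

### B. Product References

Let $\lambda$ be a $\sigma$-finite measure on $A$. In this subsection, $\mu$ is stationary ergodic with densities $f=d\mu^n/d\lambda^n$, and its divergence rate

$$D(\mu\|\lambda):=\lim_{n\to\infty}\mathbb E\log f(X_n|X_1^{n-1})$$

is finite. Let $\mu_k$ be the approximation with density $\mu^n(a)/\lambda^n(a)$ on each cell $a\in A_k^n$.

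*Proposition 1 (Barron, 1985 [1]):* $\frac1n\log f(X_1^n)\to D(\mu\|\lambda)$ almost surely.

*Proposition 2 (Suzuki, 2013 [10]):* One measure is universal for all such $\mu$ with $D(\mu_k\|\lambda)\to D(\mu\|\lambda)$.

*Proposition 3 (Dębowski, 2023 [2]):* If $\lambda$ is finite, one measure is universal for all such $\mu$.

Finiteness of $D(\mu\|\lambda)$ is implicit in [10]. Remark 3 shows that it is needed.

## III. Cuttable Sources

### A. The Cost of Cutting

Fix a stationary source $\mu$ and a context length $m\ge0$. An *$l$-kernel* is a probability kernel $\alpha$ from $A^m$ to $A^l$. Its *loss* is the random variable

$$\Lambda(\alpha):=\log\frac{d\mu^{m+l}}{d(\mu^m\otimes\alpha)}(X_{1-m}^l).$$

The concatenation $\alpha_1\cdots\alpha_r$ is the kernel that draws blocks from $\alpha_1,\dots,\alpha_r$ in turn, each given the $m$ symbols preceding it.

Let the $l$-kernel $\mu_{[l]}$ be the conditional law of $X_1^l$ given $X_{1-m}^0$. For a list of cuts $t=(0=t_0<\dots<t_r=n)$ with gaps $l_j:=t_j-t_{j-1}$, define

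$$\Phi_t:=\Lambda(\mu_{[l_1]}\cdots\mu_{[l_r]}).$$

This is the log-likelihood lost by an observer who knows $\mu$ but, at each cut, forgets all except the last $m$ symbols.

*Lemma 2:* For $l_j$-kernels $\alpha_j$, almost surely

$$\Lambda(\alpha_1\cdots\alpha_r)=\Phi_t+\sum_{j=1}^r\Lambda(\alpha_j)\circ T^{t_{j-1}}. \tag{3}$$

For a probability measure $\beta$ on $A^m$ and an $l$-kernel $\alpha$, almost surely

$$\log\frac{d\mu^{m+l}}{d(\beta\otimes\alpha)}(X_{1-m}^l)=\log\frac{d\mu^m}{d\beta}(X_{1-m}^0)+\Lambda(\alpha). \tag{4}$$

Both identities hold in $(-\infty,\infty]$.

*Proof:* Let $p_j,a_j$ be jointly measurable densities of $\mu_{[l_j]},\alpha_j$ with respect to $\gamma_j:=\mu_{[l_j]}+\alpha_j$. Let $u,v$ be the densities of $\mu^{m+n}$ and $\mu^m\otimes\gamma_1\cdots\gamma_r$ with respect to their sum. At the observed data, $u$ and all $p_j$ are almost surely positive, and (3) is the logarithm of

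$$\frac u{v\prod_j a_j}=\frac u{v\prod_j p_j}\prod_j\frac{p_j}{a_j}.$$

For (4), take densities with respect to $(\mu^m+\beta)\otimes(\mu_{[l]}+\alpha)$. □

We apply these identities only to countably many lists of kernels, so they remain valid when the list is chosen from the data.

### B. Definition and Examples

Let $G\subset\Omega$ be an event. For $\omega\in G$ and a return time $n\ge1$ of $\omega$ to $G$, put $\psi_n(\omega):=\Phi_t(\omega)$, where $t$ lists all $i\in[0,n]$ with $T^i\omega\in G$.

*Definition 1:* A stationary source is *cuttable* if, for some realization $(\Omega,P,T)$, some $m\ge0$, and some event $G$ that almost every orbit visits, $\sup_n\psi_n/n<\infty$ almost surely on $G$.

The statistician need not know $m$ or $G$, and $G$ may depend on hidden variables.

*Proposition 4:* A stationary source $\mu$ is cuttable in each of the following cases.

1) $R(\kappa)<\infty$ almost surely for some time-homogeneous Markov source $\kappa$ of finite order. In particular, $\kappa$ may be i.i.d., or $\mu$ itself may be Markov.
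2) For some $\sigma$-finite $\lambda$, we have $\mu^n\ll\lambda^n$ and $\big|\log\frac{d\mu^n}{d\lambda^n}(X_1^n)\big|=O(n)$ almost surely.
3) $\mu$ is regenerative, that is, the stationary concatenation of i.i.d. nonempty words of finite mean length.

(See Appendix B for the proof.)

*Example 1:* A hidden Markov source with a countable, irreducible, positive recurrent hidden chain is cuttable, whatever its emission laws. It falls under 3), with a word ending at each visit to a fixed hidden state.

## IV. Universal Measures for an Arbitrary Reference

### A. Smoothing a Reference

Given a reference $\eta$, extend each $\eta^j$ to a source by repeating a fixed letter, and let $\eta'$ be the mixture of these sources with weights $w_j$. Let the subscript $(k)$ denote deletion of the first $k$ symbols, and define the source

$$\bar\eta:=\sum_{k\ge0}2^{-k-1}\eta'_{(k)}.$$

*Lemma 3:* For every stationary $\mu$, almost surely $R(\bar\eta)\le R(\eta)$ and $R(\bar\eta)\circ T=R(\bar\eta)$.

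*Proof:* The first claim follows from $\bar\eta^n\ge\frac12w_n\eta^n$. Since $\bar\eta\ge\frac12\bar\eta_{(1)}$, Lemma 1.2 and the Borel-Cantelli lemma give

$$L_{n-1}(\bar\eta)\circ T\le L_n(\bar\eta)+\log(2n^2)$$

for all large $n$. Thus $R(\bar\eta)\circ T\le R(\bar\eta)$. The two sides have the same distribution, so they are equal. □

### B. Construction and Main Theorem

For each $m\ge0$ and $l\ge1$, choose an $l$-kernel $\eta_{[l]}$ with $\bar\eta^{m+l}=\bar\eta^m\otimes\eta_{[l]}$. A *histogram* on $A^{m+l}$ is a function with positive rational values that is constant on the cells of $A_k^{m+l}$ for some $k$.

Let $h=(h_1,\dots,h_K)$ be a finite list in which $h_l$ is a histogram on $A^{m+l}$, and put $h_l:=1$ for $l>K$. Define $l$-kernels

$$q_l(dy|x):=\frac12\left(1+\frac{h_l(x,y)}{\int h_l(x,y')\,\eta_{[l]}(dy'|x)}\right)\eta_{[l]}(dy|x). \tag{5}$$

The source $\nu_{m,h}$ draws its first $m$ symbols from $\bar\eta^m$. It then repeatedly chooses a length $l$ with probability $w_l$ and appends a block drawn from $q_l$.

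There are countably many pairs $(m,h)$. Give them positive prior probabilities $\pi_{m,h}$, and set

$$\nu_0:=\sum_{m,h}\pi_{m,h}\,\nu_{m,h},\qquad \nu:=\bar\nu_0 .$$

The construction does not involve $\mu$.

*Theorem 1:* Let $\eta$ be any reference, and let $\nu$ be as above. For every cuttable stationary source $\mu$, with probability one,

$$\limsup_{n\to\infty}\frac1n\log\frac{d\mu^n}{d\eta^n}(X_1^n)<\infty\quad\Longrightarrow\quad\frac1n\log\frac{d\mu^n}{d\nu^n}(X_1^n)\to0 .$$

Consequently, a class of cuttable sources has a universal measure if and only if some reference satisfies (2) almost surely for each member.

(See Appendix A for the proof.)

*Remark 1:* Theorem 1 contains Propositions 2 and 3. If $\lambda$ is finite, normalize it. Proposition 1 then gives (2) with $\eta^n=\lambda^n$, and Proposition 4.1 gives cuttability.

If $\lambda$ is infinite, let $B_k$ be the union of the cells of $A_k$ of finite measure. Finiteness of $D(\mu_k\|\lambda)$ forces $\mu^1(B_k)=1$. The finite measure $\sum_k2^{-k}\lambda(\cdot\cap B_k)/(1+\lambda(B_k))$ dominates a positive multiple of $\lambda$ on each $B_k$. Substituting it for $\lambda$ adds at most $O(n)$ to the log density, so the same argument applies.

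*Remark 2:* For any class of cuttable sources, the minimax redundancy rate $\inf_\eta\sup_\mu\operatorname{ess\,sup}R(\eta)$ is either $0$ or $\infty$.

### C. Sharpness

The next theorem shows that the growth rate in (2), its almost sure form, and the growth rate in Definition 1 are all essential.

*Theorem 2:* Let $\varphi\ge0$ satisfy $\varphi(n)/n\to\infty$. For each of the following descriptions, there are a class of sources and a reference $\eta$ that fit it, although the class has no universal measure.

1) The sources and $\eta$ are i.i.d., and almost surely $L_n(\eta)\le\varphi(n)$ for all large $n$.
2) The sources are i.i.d., and $L_n(\eta)/n\to0$ in probability.
3) The sources are stationary ergodic. Almost surely $L_n(\eta)\le n\log4$, and, with $m=0$, $\Phi_t\le\varphi(n)+4n$ for every list $t$ ending at $n$.

(See Appendix C for the proof.)

## V. MDL/Bayesian Criteria for Particular Models

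The general criteria of [10] presuppose a universal measure for each model. By Theorem 1 and Proposition 4, a model consisting of stationary Markov sources, or of hidden Markov sources as in Example 1, meets this requirement exactly when some reference satisfies (2) for it. We now consider two cases in which the condition takes a more concrete form.

### A. Memoryless Models

*Corollary 1:* A class of i.i.d. sources has a universal measure if and only if there is a probability measure $\lambda$ on $A$ such that the Kullback-Leibler divergence $D(\mu^1\|\lambda)$ is finite for every member.

*Proof:* Sufficiency follows from the law of large numbers and Theorem 1, or from Proposition 3.

Conversely, let $\nu$ be universal. Let $\lambda_n$ be the law of the last coordinate under $\nu^n$, and put $\lambda:=\sum_nw_n\lambda_n$. By Lemma 1.2, almost surely

$$\log\frac{d\mu^1}{d\lambda}(X_n)\le L_n(\nu)+2\log n-\log w_n\le n$$

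for all large $n$. The $X_n$ are independent, so the second Borel-Cantelli lemma gives $\sum_nP\big(\log\frac{d\mu^1}{d\lambda}(X_1)>n\big)<\infty$. Hence $D(\mu^1\|\lambda)<\infty$. □

*Remark 3:* The class of all i.i.d. sources with a density on $[0,1)$ has no universal measure. Indeed, given a probability measure $\lambda$, choose disjoint intervals $I_j$ of positive length with $\lambda(I_j)\le e^{-2^j}$, and spread mass $2^{-j}$ uniformly on $I_j$, $j\ge1$. The divergence is at least $\sum_j2^{-j}(2^j-j\log2)=\infty$. Thus the unconditional statement in [11, Theorem 2] needs a finiteness hypothesis.

### B. Models over Countable Alphabets

*Corollary 2:* Let $A$ be countable. The measure $\nu$ of Theorem 1 is universal for all stationary sources such that $-\log\eta^n(X_1^n)=O(n)$ almost surely.

*Proof:* Since $\mu^n\le1$, (2) holds. By Lemma 1.1, $0\le-\log\mu^n(X_1^n)\le-\log\eta^n(X_1^n)+2\log n$ for all large $n$. So Proposition 4.2 applies with the counting measure. □

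*Example 2:* Let $\mathcal C$ be the class of stationary ergodic sources on $\{1,2,\dots\}$ with $H(X_1)<\infty$ and

$$V_n:=\sum_{x\in\{X_1,\dots,X_n\}}\log x=O(n)\quad\text{almost surely},$$

where each distinct value is counted once.

We use a reference based on Elias's interval code [3]. At time $i$, it emits $x$ with probability $w_x/2$, or copies the symbol $d$ steps back with probability $w_d/2$, emitting $1$ if $d\ge i$. Let $d_i$ be the distance from $X_i$ to its previous occurrence in the two-sided sequence. Kac's lemma gives $\mathbb E[d_1;X_1=x]\le1$, so $\mathbb E\log d_1\le H(X_1)$ by Jensen's inequality. By the ergodic theorem,

$$-\log\eta^n(X_1^n)\le n\log4+2\sum_{i=1}^n\log d_i+2V_n=O(n).$$

Hence $\mathcal C$ has a universal measure.

*Example 3:* We show that no product or homogeneous Markov reference covers $\mathcal C$. Choose integers $a_k\in[2^{2^k},2^{2^k+1})$, $k\ge1$. Let the $k$th word consist of $2^k$ repetitions of the string $1^{k-1}a_k$. Concatenate independent words, choosing the $k$th with probability $3\cdot4^{-k}$.

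The mean word length is $6$. The stationary version is ergodic with $P(X_1=a_k)=2^{-k-1}$, so $H(X_1)<\infty$. Also, $V_n$ is at most twice the total length of the words meeting $[1,n]$, which is $O(n)$. Thus the source belongs to $\mathcal C$.

Given a homogeneous Markov source $\kappa$ of order $m$, we can choose each $a_k$ so that $\kappa(a_k|1^m)\le2^{-2^k}$. For $k>m$, every occurrence of $a_k$ follows $m$ ones, so

$$\mathbb E[-\log\kappa(X_1|X_{1-m}^0)]\ge\sum_{k>m}2^{-k-1}\,2^k\log2=\infty .$$

Since $-\log\mu^n(X_1^n)=O(n)$, the ergodic theorem gives $R(\kappa)=\infty$.

By Remark 1, neither Proposition 2 nor Proposition 3 covers $\mathcal C$ for any $\lambda$. The case $m=0$ also shows that $\mathcal C$ violates Kieffer's condition [6], which asks for one distribution $\lambda$ with $\mathbb E[-\log\lambda(X_1)]<\infty$ throughout the class.

## VI. Concluding Remarks

We have proved two results.

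- A class of cuttable sources has a universal measure exactly when some reference has almost surely linear redundancy on it.
- Linear growth is the exact threshold, both for the redundancy and for the cost of cutting.

Finite divergence from a product measure is the right condition for memoryless sources, but it is too strong for sources with memory. For classes that contain noncuttable sources, Theorem 2 shows that (2) is insufficient, and we give no criterion for them.

## Appendix A: Proof of Theorem 1

Take the realization, $m$, and $G$ from Definition 1. By Lemma 3, the event $\Omega_0:=\{R(\bar\eta)<\infty\}$ is invariant and contains $\{R(\eta)<\infty\}$. It suffices to show that $R(\nu)\le0$ on $\Omega_0$. All statements below hold almost surely.

*Step 1: Times with a common constant.* By (4) and Lemma 1.3, on $\Omega_0$ we have

$$\Lambda(\eta_{[l]})=\big(L_{m+l}(\bar\eta)-L_m(\bar\eta)\big)\circ T^{-m}$$

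with all terms finite. Hence $\sup_l\Lambda(\eta_{[l]})/l<\infty$ there.

There are $2^{n-1}$ lists $t$ ending at $n$, and each has $P(\Phi_t<-n)\le e^{-n}$. By the Borel-Cantelli lemma, $\inf_n\psi_n/n>-\infty$ on $G$.

For an integer $C$, let $F$ be the set of points of $\Omega_0\cap G$ at which

$$\Lambda(\eta_{[l]})\le Cl\ \text{ for all } l,\qquad|\psi_n|\le Cn\ \text{ for all return times $n$ to } G. \tag{6}$$

As $C\to\infty$, these sets increase to $\Omega_0\cap G$. Fix $C$ with $P(F)>0$.

Let $\sigma$ be the first return time to $F$. The induced map $S:=T^\sigma$ preserves the restriction of $P$ to $F$, and $\int_F\sigma\,dP\le1$ by Kac's lemma. By the ergodic theorem for $S$, the ratio of consecutive return times to $F$ tends to one.

*Step 2: The rate of the cutting cost.* Let $\omega\in F$, and let $t$ consist of some of its visits to $F$. In (3), take $\alpha_j$ to be the concatenation of the kernels $\mu_{[\cdot]}$ between successive visits to $G$ in $[t_{j-1},t_j]$. This gives

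$$\psi_n=\Phi_t+\sum_j\psi_{l_j}\circ T^{t_{j-1}}. \tag{7}$$

The terms $\psi$ are finite by (6), and hence so is $\Phi_t$.

On $F$, define $J:=\limsup\psi_n/n$ along the return times to $F$. Then $|J|\le C$. For each fixed $s$, Lemma 1.1 gives $\Phi_{(0,s,n)}\ge-2\log n$ for all large $n$. Applying (7) to $t=(0,\sigma,n)$, we obtain $J\ge J\circ S$. Since $S$ preserves measure,

$$J=J\circ S. \tag{8}$$

*Step 3: Good blocks.* Fix $\epsilon>0$, and choose $N$ such that $1-\log w_l\le\epsilon l$ for all $l\ge N$. On $F$, let $\rho$ be the least return time to $F$ with

$$\rho\ge N,\qquad\psi_\rho\ge(J-\epsilon)\rho .$$

It is finite by the definition of $J$. For a list $h$ of length $K$, define the bad set

$$B_h:=\{\omega\in F:\ \rho>K\ \text{ or }\ \Lambda(q_\rho)>1\}.$$

We claim that $\inf_hP(B_h)=0$.

Fix $l$ and $\delta>0$. Put $\xi:=\mu^m\otimes\eta_{[l]}$, and let $f$ be the density of the part of $\mu^{m+l}$ that is absolutely continuous with respect to $\xi$. The event $\{\Lambda(\eta_{[l]})<\infty\}$ contains $F$. On that event, $\Lambda(\eta_{[l]})=\log f(X_{1-m}^l)$, and the law of $X_{1-m}^l$ restricted to it is $f\xi$. Moreover, $\int f(x,y)\,\eta_{[l]}(dy|x)\le1$ for $\mu^m$-almost every $x$.

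Since the partitions generate the Borel sets, some histogram $h_l$ satisfies $\int|h_l-f|\,d\xi\le\delta$. Write $z(x):=\int h_l(x,y)\,\eta_{[l]}(dy|x)$. Then

$$\int_{\{h_l<0.9f\}}f\,d\xi\le10\delta,\qquad\mu^m(z>1.1)\le10\delta .$$

At points of $F$ whose data avoid these two sets, (5) gives

$$e^{\Lambda(q_l)}\le\frac{2fz}{h_l}\le\frac{2.2}{0.9}<e .$$

Choosing $h_1,\dots,h_K$ in this way, we get $P(B_h)\le P(F\cap\{\rho>K\})+20K\delta$. The claim follows by taking $K$ large and then $\delta$ small.

Let $\beta_h$ be the conditional expectation of $\sigma1_{B_h}$ given the $T$-invariant $\sigma$-field. Since $\sigma$ is integrable on $F$, the claim gives $\inf_h\mathbb E\beta_h=0$. Therefore

$$\inf_h\beta_h=0. \tag{9}$$

*Step 4: Parsing.* Fix $h$, a point $\omega\in F$, and a return time $n$ to $F$. Starting from $u=0$, build a list $t$ as follows.

- If $T^u\omega\notin B_h$ and $u\le n-K$, advance by $\rho(T^u\omega)$ and call the block *good*.
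- Otherwise, advance by $\sigma(T^u\omega)$ and call the block *bad*.

Every cut is a visit to $F$, and the procedure ends exactly at $n$. The total length $b_n$ of the bad blocks satisfies

$$b_n\le K+\sum_{u=0}^{n-1}(\sigma1_{B_h})(T^u\omega).$$

By the ergodic theorem, $\limsup b_n/n\le\beta_h$.

By construction,

$$\nu_0^{m+n}\ge\pi_{m,h}\Big(\prod_jw_{l_j}\Big)\,\bar\eta^m\otimes q_{l_1}\cdots q_{l_r}.$$

Using (4), (3), and (7) in turn, we obtain

$$L_{m+n}(\nu_0)\circ T^{-m}\le-\log\pi_{m,h}+L_m(\bar\eta)\circ T^{-m}+\psi_n+\sum_jc_j, \tag{10}$$

where

$$c_j:=\big(\Lambda(q_{l_j})-\psi_{l_j}\big)\circ T^{t_{j-1}}-\log w_{l_j}.$$

The first two terms on the right of (10) are finite and do not depend on $n$.

By (8), $J$ has the same value at every cut. For a good block,

$$c_j\le1-(J-\epsilon)l_j-\log w_{l_j}\le(2\epsilon-J)l_j .$$

For a bad block, $q_l\ge\frac12\eta_{[l]}$ and (6) give

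$$c_j\le2Cl_j+\log\big(2l_j(l_j+1)\big)\le(2C+2)l_j\le(3C+2-J)l_j .$$

Summing,

$$\psi_n+\sum_jc_j\le(\psi_n-Jn)+2\epsilon n+(3C+2)b_n .$$

Hence, along the return times to $F$,

$$\limsup\frac1nL_{m+n}(\nu_0)\circ T^{-m}\le2\epsilon+(3C+2)\beta_h .$$

The left side depends on neither $h$ nor $\epsilon$. By (9), and then letting $\epsilon\to0$ along a sequence, it is at most zero.

*Step 5: All times and all starting points.* Consecutive return times have ratio tending to one, so Lemma 1.3 extends this bound to all $n$. Thus $R(\nu_0)\circ T^{-m}\le0$ on $F$. Letting $C\to\infty$, the same holds on $\Omega_0\cap G$.

By Lemma 3, $R(\nu)\le R(\nu_0)$ and $R(\nu)$ is invariant. Since $\Omega_0$ is invariant and almost every orbit visits $G$, we conclude that $R(\nu)\le0$ on $\Omega_0$. □

## Appendix B: Proof of Proposition 4

1) Let $m$ be the order of $\kappa$, and let $\kappa_{[l]}$ be the kernel that generates $l$ steps of it. By (4) and Lemma 1, $M:=\sup_l|\Lambda(\kappa_{[l]})|/l$ is almost surely finite. The variable $C:=1+\inf_{i\in\mathbb Z}M\circ T^i$ is invariant, and almost every orbit visits $G:=\{M\le C\}$. Since $\kappa_{[l_1]}\cdots\kappa_{[l_r]}=\kappa_{[n]}$, (3) gives

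$$\psi_n=\Lambda(\kappa_{[n]})-\sum_j\Lambda(\kappa_{[l_j]})\circ T^{t_{j-1}}\le2Cn .$$

2) Take $m=0$ and repeat this argument with $\log\frac{d\mu^l}{d\lambda^l}(X_1^l)$ in place of $\Lambda(\kappa_{[l]})$. The displayed identity then holds by taking densities with respect to $\lambda^n$.

3) Take $m=0$. Let $G$ be the event that a word ends at time $0$, and put $p:=P(G)>0$. Let $v_l$ be the restriction of the word law to $A^l$, so that $pv_l\le\mu^l$.

Let $E_t$ be the event that $t$ lists exactly the visits to $G$ in $[0,n]$. The law of $X_1^n$ restricted to $E_t$ is

$$p\,v_{l_1}\times\dots\times v_{l_r}\le p^{-n}\,\mu^{l_1}\times\dots\times\mu^{l_r}.$$

The product $\mu^{l_1}\times\dots\times\mu^{l_r}$ gives mass at most $e^{-cn}$ to $\{\Phi_t>cn\}$. Hence $P(E_t,\Phi_t>cn)\le p^{-n}e^{-cn}$. Letting $c\to\infty$ shows that each $\psi_n$ is finite. Taking $e^c=4/p$ and summing over the $2^{n-1}$ lists, the Borel-Cantelli lemma gives $\psi_n\le cn$ for all large return times $n$. □

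## Appendix C: Proof of Theorem 2

For 1) and 2), take positive integers $c_k$ and numbers $0<p_k\le2^{-k}$ with $\sum_kp_kc_k=\infty$. The alphabet consists of $0$ and the pairs $(k,y)$ with $y\in\{0,1\}^{c_k}$. We call $k$ the *level* of $(k,y)$. For $z=(z_k)$ with $z_k\in\{0,1\}^{c_k}$, let $\mu_z$ be i.i.d. with mass $p_k$ at $(k,z_k)$ and the remaining mass at $0$.

These sources have finite entropy. For any probability measure $\lambda$, we can choose each $z_k$ with $\lambda(k,z_k)\le2^{-c_k}$, and then $D(\mu_z^1\|\lambda)=\infty$. By Corollary 1, the class has no universal measure.

1) Choose increasing positive integers $r_k$ such that $\varphi(n)\ge2k^3n$ for $n>r_k$. Put $c_k:=2^kr_k$ and $p_k:=1/c_k$. Let $\eta$ be i.i.d., spreading mass $p_k$ evenly over level $k$ and giving the rest to $0$. Then $L_n(\eta)=\log2\cdot\sum_kS_{k,n}$, where $S_{k,n}$ is $c_k$ times the number of symbols of level $k$ in $X_1^n$.

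For each $k$, $S_{k,n}/n\to1$ almost surely. The maximal ergodic inequality and the union bound give

$$P\big(\sup_nS_{k,n}/n>k^2\big)\le k^{-2},\qquad P(S_{k,r_k}>0)\le2^{-k}.$$

So almost surely, for all large $k$, $S_{k,n}$ vanishes for $n\le r_k$ and is at most $k^2n$ for every $n$. Therefore

$$L_n(\eta)\le O(n)+n\sum_{k:\,r_k<n}k^2\le O(n)+\varphi(n)/2,$$

which is eventually at most $\varphi(n)$.

2) Put $c_k:=2^k$ and $p_k:=2^{-k}/k$. Let $\eta$ be the average of $\mu_z$ over independent fair bits $z$. Then $L_n(\eta)$ is $\log2$ times the sum of $2^k$ over the levels seen in $X_1^n$. The levels with $2^k\le\epsilon n$ contribute at most $2\epsilon n$. The probability of seeing any other level is at most

$$n\sum_{k:\,2^k>\epsilon n}p_k\le\frac2{\epsilon\log_2(\epsilon n)}\to0 .$$

3) Let $A=\{0,1\}^{\mathbb N}$ with the fair coin measure $\lambda$. Call the sequence of $k$th digits of $X_1,X_2,\dots$ the $k$th *row*. Choose primes $b_k=2r_k+1$ such that $r_{k+1}\ge2r_k$ and $\varphi(n)\ge kn$ for $n>r_k$. Then

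$$\sum_{k:\,r_k<n}r_k\le2n. \tag{11}$$

For $z=(z_k)$ with $z_k\in\{0,1\}^{r_k}$, define $\mu_z$ as follows. The rows are independent. Row $k$ is a concatenation, with uniform phase, of independent words $(u,u\oplus z_k,e)$ of length $b_k$, where $u$ is uniform on $\{0,1\}^{r_k}$ and $e$ is an independent fair bit.

By the Chinese remainder theorem, the first $K$ rows together are a concatenation, with uniform phase, of i.i.d. words of length $b_1\cdots b_K$. They are stationary ergodic for every $K$, and hence so is $\mu_z$.

Given its phase, $n$ consecutive symbols of row $k$ are uniform on a subset of $\{0,1\}^n$. This subset is all of $\{0,1\}^n$ if $n\le r_k$. So the density of the row with respect to fair coins equals $1$ if $n\le r_k$, and otherwise lies almost surely in $[1/b_k,2^n]$. By (11) and $\log b_k\le2r_k$,

$$-4n\le\log\frac{d\mu_z^n}{d\lambda^n}(X_1^n)\le\varphi(n).$$

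Applying the upper bound to the whole string and the lower bound to each block gives $\Phi_t\le\varphi(n)+4n$.

Again by (11), $\mu_z^n$ depends on at most $2n$ bits of $z$. If $\eta$ is the average of $\mu_z$ over independent fair bits $z$, then $\mu_z^n\le4^n\eta^n$. Thus $L_n(\eta)\le n\log4$.

Finally, let $\nu$ be any reference and put $n_k:=2b_k$. For $y\in\{0,1\}^{r_k}$, let $U_{k,y}\subset A^{n_k}$ consist of the strings whose $k$th row contains a substring of the form $(u,u\oplus y)$. Each string lies in at most $n_k$ of these $2^{r_k}$ sets. So we can choose $z_k$ with

$$\nu^{n_k}(U_{k,z_k})\le n_k2^{-r_k}.$$

A window of length $n_k$ contains a complete word of row $k$, so $\mu_z^{n_k}(U_{k,z_k})=1$. Apply Lemma 1.2 to the indicator of this set. Under $\mu_z$, almost surely

$$L_{n_k}(\nu)\ge r_k\log2-3\log n_k$$

for all large $k$. Hence $R(\nu)\ge\frac14\log2$, and $\nu$ is not universal. □
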